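# Optimum Self Random Number Generation Size within One Bit and the Rate Distortion Perception Function under Bounded Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self random number generation (SRNG) asks for a function of a source that takes few values and is distributed almost like the source. Nomura determined the first-order optimum rate for $f$-divergences satisfying three conditions. We remove these conditions and determine the optimum size within one bit at every blocklength, for every source on a countable alphabet. Our upper bound is attained by a suitable source and divergence. The gap tends to zero whenever the self-information does not concentrate on intervals of unit length.

We then add a distortion constraint. For general sources and bounded normalized distortion, we derive a general formula for the rate distortion perception (RDP) function of deterministic fixed-length codes. For stationary finite-alphabet sources and additive distortion satisfying the triangle inequality, we express this function as a transport problem between ergodic components. Finally, we identify the divergence constraints for which Nomura's lower bound on the RDP function is tight for all sources and all bounded distortions.

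## I. Introduction

Random number generation converts one probability distribution into an approximation of another. In *self random number generation* (SRNG) the two distributions coincide. Given a general source $\mathbf X=\{X^n\}_{n\ge1}$, one looks for a mapping $\phi_n$ with a small range such that $\phi_n(X^n)$ is close to $X^n$ in distribution.

Han [2, Sect. 2.6] found the optimum rate under the variational distance. Kumagai and Hayashi [3] obtained second-order asymptotics for i.i.d. sources under the fidelity. The closest work to ours is that of Nomura [1], whose main theorem gives the first-order rate of a general source for a subclass of $f$-divergences. That subclass is limited by a growth condition on $f$, which excludes, for example, the divergence $\chi^2(\phi_n(X^n)\|X^n)$.

Several neighboring problems have also been studied. Nomura and Yagi [4] enlarged the subclass for resolvability and intrinsic randomness, while keeping the growth condition. Yu and Tan [5] treated conversion between i.i.d. sources under Rényi divergences. For a uniform target, second-order results under $f$-divergences appear in [6] and one-shot bounds under the trace distance in [7].

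We strengthen Nomura's theorem in two directions. The first is precision. Outside degenerate cases, which we solve exactly, any $f$-divergence constraint determines a number $\beta\in(0,1)$. Let $m$ be the least size of a set of probability at least $\beta$. We prove that the optimum SRNG size lies between
$$m\qquad\text{and}\qquad m+\left\lceil\frac{m-1}{\lfloor1/\beta\rfloor}\right\rceil\le 2m-1 .$$
There is no slack in the divergence, and no smaller upper bound in terms of $m$ and $\beta$ is valid. A second upper bound gives the logarithm of the optimum size up to $o(1)$ for finite-alphabet i.i.d. sources of positive varentropy, among others.

The second direction is a simultaneous constraint on the distortion between $X^n$ and $\phi_n(X^n)$. This is the rate distortion perception (RDP) problem with deterministic codes and a divergence between whole blocks. It differs from the formulations with randomized codes or per-letter divergences surveyed in [9]. Matsumoto [8] solved it for the variational distance. For $f$-divergences, Nomura gave a lower bound, gave an upper bound at large distortion, and left the general case open. We give a general formula for bounded normalized distortion, which contains the SRNG theorem as the case of an identically zero distortion measure. We also show that the lower bound of [1] is not tight in general.

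Section II fixes the setting and recalls Nomura's theorem. Section III proves the finite blocklength lemmas, and Section IV derives the optimum SRNG size and rate. Section V treats the RDP problem for general sources, and Section VI treats stationary sources. Section VII concludes. Two longer proofs are in the appendices.

## II. Preliminaries

Logarithms are natural. A *general source* is a sequence of random variables $X^n$ on $\mathcal X^n$, where $\mathcal X$ is finite or countable. We write $P=P_{X^n}$ when $n$ is clear. For a measure $Q$, we write $Q|_A$ for its restriction to $A$ and $\|Q\|$ for its total mass.

Let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. Put $f(0)=\lim_{t\downarrow0}f(t)$ and $c_f=\lim_{t\to\infty}f(t)/t$. With the convention $0\cdot\infty=0$, the $f$-divergence is
$$D_f(P\|Q)=\sum_{x:Q(x)>0}Q(x)f\!\left(\frac{P(x)}{Q(x)}\right)+c_f\,P\{x:Q(x)=0\}.$$

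A *generator of size $M$* is a mapping $\phi:\mathcal X^n\to\mathcal X^n$ whose range has at most $M$ points. Equivalently, it is an encoder with $M$ messages followed by a decoder.

**Definition 2.1.** Let $0\le\Delta<\infty$. The *optimum SRNG size* $M_f(\Delta|X^n)$ is the least size of a generator with $D_f(X^n\|\phi(X^n))\le\Delta$. The *optimum SRNG rate* $S_f(\Delta|\mathbf X)$ is the infimum of the $R$ for which there are generators $\phi_n$ of sizes $M_n$ with
$$\limsup_{n\to\infty}\tfrac1n\log M_n\le R,\qquad \limsup_{n\to\infty}D_f(X^n\|\phi_n(X^n))\le\Delta.\tag{1}$$

Let $T_n(R)=\{x:P(x)\ge e^{-nR}\}$, and define
$$K_f(\Delta|\mathbf X)=\inf\Big\{R:\limsup_{n\to\infty} f\big(P(T_n(R))\big)\le\Delta\Big\}.$$

**Theorem 2.1 (Nomura [1, Theorem 4.1]).** Suppose that

- C1) $f$ is nonincreasing,
- C2) $e^{-na}f(e^{-nb})\to0$ for all $a,b>0$,
- C3) $c_f=0$.

Then $S_f(\Delta|\mathbf X)=K_f(\Delta|\mathbf X)$ for $0\le\Delta<f(0)$.

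**Remark 2.1 (Reduction of an arbitrary $f$).** If $c_f=\infty$, a finite divergence forces the range to contain the support of $P$. The identity on the support is then optimal, with or without a distortion constraint, and $M_f(\Delta|X^n)=|\operatorname{supp}P|$.

If $c_f<\infty$, replace $f(t)$ by $f(t)-c_f(t-1)$, as in [4]. This preserves the divergence between probability distributions and makes C1) and C3) hold. After this replacement $D_f\le f(0)$, so the constraint is vacuous for $\Delta\ge f(0)$.

From now on we therefore assume, without loss of generality, that $c_f=0$ and $0\le\Delta<f(0)$. We never assume C2). Put
$$\beta=\min\{t>0:f(t)\le\Delta\}\in(0,1].$$
Then $f(\beta)=\Delta$, and for $t_n\in[0,1]$,
$$\limsup_{n\to\infty} f(t_n)\le\Delta\iff\liminf_{n\to\infty} t_n\ge\beta.\tag{2}$$

For $p\ge0$, let $\ell(p,q)=qf(p/q)$ if $q>0$, and let $\ell(p,0)=0$. We extend the divergence to finite measures by $D_f(P\|Q)=\sum_x\ell(P(x),Q(x))$. The function $\ell$ is the supremum of $ap+bq$ over the supporting lines $at+b$ of $f$, all of which have $a\le0$. Hence $\ell$ is convex, nonincreasing in $p$, and subadditive:
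$$\ell\Big(\sum_i p_i,\sum_i q_i\Big)\le\sum_i\ell(p_i,q_i).\tag{3}$$
Since $\ell(0,q)=qf(0)$, it follows that
$$D_f(P\|Q_1+Q_0)\le D_f(P\|Q_1)+f(0)\|Q_0\|.\tag{4}$$
If $\sigma\le0$ is a subgradient of $f$ at $1$, then
$$\ell(p,q)\ge\sigma(p-q).\tag{5}$$
The function $f^*(u)=\ell(1,u)$ is finite, convex and continuous on $[0,\infty)$, with $f^*(0)=0$.

Fix an ordering $x_1,x_2,\dots$ of the sequences by nonincreasing probability, and put $p_i=P(x_i)$ and $F_i=p_1+\dots+p_i$. Define
$$M^*(\beta|X^n)=\min\{i:F_i\ge\beta\},\qquad \omega(X^n)=\sup_{u}\Pr\{u\le-\log P(X^n)\le u+1\}.$$
The first quantity is the optimum size of a fixed-length source code with error probability at most $1-\beta$. Its logarithm is the smooth max entropy $H_0(1-\beta|X^n)$ [14]. The second measures the concentration of the self-information.

## III. Fundamental Lemmas

The first lemma uses greedy filling, as do [1, Lemma 3.1] and list scheduling [10]. In [1] the leftover mass is placed on a single sequence, and C2) is needed to control its contribution. We show that at most $m-1$ additional codewords leave no mass over.

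**Lemma 3.1.** Let $0<\beta<1$, $m=M^*(\beta|X^n)$, $k=\lfloor1/\beta\rfloor$, $\omega=\omega(X^n)$ and $\epsilon=e^{8-(1-\beta)/\omega}$. There is a generator of size
$$M=m+\min\{\lceil(m-1)/k\rceil,\ \lceil\epsilon m\rceil\}$$
that fixes $x_1,\dots,x_m$ and whose output distribution $Q$ satisfies $Q(x)\le P(x)/\beta$ for all $x$.

*Proof.* If the support has at most $M$ points, use the identity on it. Otherwise open $M$ bins, where bin $i$ has capacity $p_i/\beta$ and initially contains $x_i$. Place $x_{M+1},x_{M+2},\dots$ successively, each in a bin that has room for it. If this never fails, mapping the contents of bin $i$ to $x_i$ proves the lemma. Here and below, sequences of probability zero may be sent to any codeword.

Suppose that $x_j$, of probability $s$, is the first sequence that fits nowhere. At that moment the total load is $F_{j-1}\le1-s$, and the load of bin $i$ exceeds $p_i/\beta-s$.

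*Case 1: $M=m+\lceil(m-1)/k\rceil$.* Every sequence in bin $i$ has probability between $s$ and $p_i$. Each bin holds at least $k$ sequences, since otherwise adding $x_j$ would give a load of at most $kp_i\le p_i/\beta$. So each load is at least $ks$. Using this bound for the bins $i>m$ and the preceding one for $i\le m$, we get
$$F_{j-1}>F_m/\beta-ms+(M-m)ks\ge1-s,$$
a contradiction.

*Case 2: $M=m+\lceil\epsilon m\rceil$.* Since $M\le2m-1$, we have $\epsilon<1$. Grouping $x_1,\dots,x_i$ by the integer part of $\log(p_l/p_i)$ gives, for every $i\le M$,
$$ip_i=\sum_{l\le i}p_l\frac{p_i}{p_l}\le\omega\sum_{r\ge0}e^{-r}<2\omega.\tag{6}$$
Summing the loads gives
$$F_{j-1}>F_M/\beta-Ms\ge1+\epsilon mp_M-Ms.$$
As $F_{j-1}\le1$ and $M\le2m$, this implies $s>\epsilon p_M/2$. By (6) it also implies $F_{j-1}>1-2\omega$.

On the other hand, $F_M<\beta+(m+1)p_m<\beta+4\omega$. The self-informations of $x_{M+1},\dots,x_{j-1}$ lie in an interval of length $\log(2/\epsilon)$. Therefore
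$$F_{j-1}<\beta+4\omega+\omega\big(1+\log(2/\epsilon)\big)=1-(3-\log2)\,\omega<1-2\omega,$$
again a contradiction. ∎

The matching converse is due to Nomura [1, Lemma 6.2 and its proof].

**Lemma 3.2.** A generator $\phi$ with range $S$ satisfies $D_f(X^n\|\phi(X^n))\ge f(P(S))$.

*Proof.* Apply (3) to the terms indexed by $S$. The other terms vanish. ∎

The next two lemmas remove randomization when a distortion is present. The first is the extreme point argument of Lenstra, Shmoys and Tardos [11], stated for a countable set.

**Lemma 3.3.** Let $p$ be a finite measure on a countable set $U$, let $W$ be a channel from $U$ to a finite set $B$, and let a bounded cost on $U\times B$ be given. There is a channel $W'$ with the same output measure and no larger total cost such that $W'(\cdot|x)$ is a point mass for all but at most $|B|-1$ inputs $x$.

*Proof.* The channels with the given output measure form a compact convex set in the product topology, and the cost is continuous and affine on it. By the Krein–Milman theorem, some minimizer $W'$ is an extreme point.

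Suppose that $|B|$ distinct inputs $u_j$ each have two outputs $y_j\ne y_j'$ of positive probability. The vectors $p(u_j)(1_{y_j}-1_{y'_j})$ lie in a space of dimension $|B|-1$, so a nontrivial combination of them, with coefficients $a_j$, vanishes. For small $\eta>0$, both perturbations $W'(\cdot|u_j)\pm\eta a_j(1_{y_j}-1_{y_j'})$ are feasible. This contradicts extremality. ∎

**Lemma 3.4.** Let $g\ge0$ be bounded, with $g(x,x)=0$ and $g(x,z)\le g(x,y)+g(y,z)$. Let $Y^n$ be jointly distributed with $X^n$ and take values in a set $B\subset\mathcal X^n$ of $m$ points. There is a generator $\phi$ of size $2m-1$, not depending on $f$, such that
$$\mathbb E\,g(X^n,\phi(X^n))\le\mathbb E\,g(X^n,Y^n),\qquad D_f(X^n\|\phi(X^n))\le D_f(X^n\|Y^n).$$

*Proof.* Let $\pi$ be the joint distribution and $Q=P_{Y^n}$. Treat the points $y\in B$ in turn. Put $a=\sum_{x\ne y}\pi(x,y)$ and $b=\sum_{z\ne y}\pi(y,z)$. If both are positive, then, simultaneously for all $x,z\ne y$, subtract
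$$\pi(x,y)\pi(y,z)/\max\{a,b\}$$
from the entries $(x,y)$ and $(y,z)$, and add it to the entries $(x,z)$ and $(y,y)$.

This step preserves the marginals, and by the triangle inequality it does not increase the cost. It decreases no diagonal entry and leaves $\pi(y,y)=\min\{P(y),Q(y)\}$. In the end, each $y\in B$ therefore receives at most $(Q(y)-P(y))^+$ from outside $B$.

Apply Lemma 3.3 to the resulting channel on $U=B^c$. Let $\phi$ fix the points of $B$ and the at most $m-1$ exceptional inputs, and let it follow $W'$ elsewhere. Fixed points cost nothing, so the distortion bound holds.

Let $Q'$ be the output distribution of $\phi$. On $B$ we have $P\le Q'\le\max\{P,Q\}$. Outside $B$ we have $Q=0$ and $Q'(x)\in\{0,P(x)\}$. Thus $Q'(x)$ always lies between $P(x)$ and $Q(x)$. By (5), the convex function $q\mapsto\ell(p,q)-\sigma(p-q)$ is minimized at $q=p$. With $p=P(x)$, it is therefore no larger at $Q'(x)$ than at $Q(x)$. Summing over $x$, the linear terms cancel, and the divergence bound follows. ∎

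## IV. Optimum SRNG Size and Rate

### A. General formula

If $\beta=1$, Lemma 3.2 gives $M_f(\Delta|X^n)=|\operatorname{supp}P|$. The remaining case is our first main result.

**Theorem 4.1.** Let $c_f=0$, $0\le\Delta<f(0)$ and $\beta<1$. For every source and every $n$, with $m=M^*(\beta|X^n)$,
$$m\le M_f(\Delta|X^n)\le m+\min\left\{\left\lceil\frac{m-1}{\lfloor1/\beta\rfloor}\right\rceil,\ \left\lceil m\,e^{8-(1-\beta)/\omega(X^n)}\right\rceil\right\}.$$
In particular,
$$H_0(1-\beta|X^n)\le\log M_f(\Delta|X^n)<H_0(1-\beta|X^n)+\log2 .$$
A single generator achieves the upper bound for all pairs $(f,\Delta)$ with the same $\beta$.

*Proof.* (Direct Part) The generator of Lemma 3.1 has $P/Q\ge\beta$ wherever $Q>0$. Hence $D_f(P\|Q)\le f(\beta)=\Delta$.

(Converse Part) By Lemma 3.2, the range $S$ of an admissible generator satisfies $f(P(S))\le\Delta$. Hence $P(S)\ge\beta$ and $|S|\ge m$. ∎

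The first upper bound cannot be lowered by even one codeword.

**Theorem 4.2.** Let $0<\beta<1$ and $m\ge1$, and take $f(t)=(\beta-t)^+$ and $\Delta=0$. There is a random variable $X$ on a finite alphabet with
$$M^*(\beta|X)=m,\qquad M_f(0|X)=m+\left\lceil\frac{m-1}{\lfloor1/\beta\rfloor}\right\rceil.$$

The proof is in Appendix A. This $f$ satisfies C1)–C3). Taking $\beta>1/2$ shows that the constant $\log 2$ is optimal even within the class of [1].

We next remove C2) from Theorem 2.1. Together with Remark 2.1, this gives the optimum rate for every $f$-divergence.

**Theorem 4.3.** If $c_f=0$ and $0\le\Delta<f(0)$, then $S_f(\Delta|\mathbf X)=K_f(\Delta|\mathbf X)$ for every general source.

*Proof.* (Direct Part) Let $R>K_f(\Delta|\mathbf X)$ and $\beta_n=P(T_n(R))$, which is positive for large $n$. Use Lemma 3.1 with $\beta_n$, or the identity on $T_n(R)$ if $\beta_n=1$. This generator fixes $T_n(R)$, has size at most $2e^{nR}$, and has divergence at most $f(\beta_n)$. So (1) holds.

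(Converse Part) Suppose that (1) holds with ranges $S_n$, and let $\gamma>0$. Then $P(S_n\setminus T_n(R+\gamma))\le M_ne^{-n(R+\gamma)}\to0$. Lemma 3.2 and (2) give $\liminf P(T_n(R+\gamma))\ge\beta$. By (2) again, $K_f(\Delta|\mathbf X)\le R+\gamma$. ∎

### B. Particularization

**Corollary 4.1 (Rényi divergences).** Let $0<\alpha\le\infty$ and $0<\tau<\infty$. Under the constraint $D_\alpha(\phi(X^n)\|X^n)\le\tau$ on the Rényi divergence of order $\alpha$, the bounds of Theorem 4.1 hold with $\beta=e^{-\tau}$.

*Proof.* The constraint is $D_f\le f(e^{-\tau})$, where $f(t)$ is $1-t^{1-\alpha}$ for $\alpha<1$, $-\log t$ for $\alpha=1$, $t^{1-\alpha}-1$ for $1<\alpha<\infty$, and $(e^{-\tau}-t)^+$ for $\alpha=\infty$. ∎

All the functions with $1<\alpha<\infty$ violate C2).

**Corollary 4.2 (Vanishing gap).** Fix $(f,\Delta)$ as in Theorem 4.1. If $\omega(X^n)\to0$, then
$$\log M_f(\Delta|X^n)=H_0(1-\beta|X^n)+o(1).$$
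For an i.i.d. source on a finite alphabet with $V=\operatorname{Var}(-\log P_X(X))>0$, the remainder is $O(e^{-c\sqrt n})$ for some $c>0$.

*Proof.* Since $m\ge\beta/p_1$, Theorem 4.1 bounds the remainder by $e^{8-(1-\beta)/\omega}+p_1/\beta$, and $p_1\le\omega$. In the i.i.d. case $p_1$ is exponentially small, and $\omega=O(n^{-1/2})$ by the Berry–Esseen theorem. ∎

### C. Discussion

Corollary 4.2 transfers expansions from source coding to SRNG. In its i.i.d. case, suppose also that $-\log P_X(X)$ is nonlattice, with mean $H$ and third central moment $\mu_3$. Let $z$ be the $\beta$-quantile of the standard normal distribution. Strassen's expansion of $\log M^*(\beta|X^n)$ ([15]; see also [16]) then gives
$$\log M_f(\Delta|X^n)=nH+z\sqrt{nV}-\tfrac12\log(2\pi nV)-\frac{z^2}2+\frac{\mu_3}{6V}(z^2-1)+o(1).$$

The hypothesis on $\omega$ cannot simply be omitted. Take a fair coin, a strictly convex $f$, and $1/\beta$ not an integer. Every ratio $P/Q$ on the range is of the form $1/j$. So we may replace $f$ on $(0,1]$ by its piecewise linear interpolation $\hat f$ at these points. Lemma 3.2 gives $\hat f(2^{-n}M_f)\le\Delta<\hat f(\beta)$, and hence $\liminf M_f/M^*>1$.

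## V. Extension to the Rate Distortion Perception Problem

A *bounded distortion* is a sequence of functions $g_n:\mathcal X^n\times\mathcal X^n\to[0,nG]$, for a constant $G$, with $g_n(x,x)=0$.

**Definition 5.1.** For $D\ge0$, the triple $(R,D,\Delta)$ is *achievable* if some generators satisfy (1) and
$$\limsup_{n\to\infty}\tfrac1n\mathbb E\,g_n(X^n,\phi_n(X^n))\le D.$$
The *RDP function* $R_f(D,\Delta)$ is the infimum of such $R$. Omitting the divergence constraint defines the rate distortion function $r(D|\mathbf X)$.

Nomura's lower bound [1, Theorem 5.1], which by Theorem 4.3 does not need C2), is
$$R_f(D,\Delta)\ge\max\{r(D|\mathbf X),K_f(\Delta|\mathbf X)\}.\tag{7}$$

Let $A_n(R)$ consist of the $\lfloor e^{nR}\rfloor$ most probable sequences, or of all sequences if there are fewer. Let $\mathbf Y=\{Y^n\}$ be jointly distributed with $\mathbf X$, with $Y^n\in\mathcal X^n$. The spectral sup-information rate $\overline I(\mathbf X;\mathbf Y)$ is the limit superior in probability of
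$$\frac1n\log\frac{P_{Y^n|X^n}(Y^n|X^n)}{P_{Y^n}(Y^n)}.$$
It is at most $\limsup\frac1n\log M_n$ if $Y^n$ takes $M_n$ values [2]. Consider the conditions

- (a) $\overline I(\mathbf X;\mathbf Y)\le R$,
- (b) $\limsup\frac1n\mathbb E\,g_n(X^n,Y^n)\le D$,
- (c) $\limsup D_f\big(P|_{A_n(R)}\,\big\|\,P_{Y^n}\big)\le\Delta$,
- (d) $Y^n$ is a function of $X^n$ on the $n\lfloor e^{nR}\rfloor$ most probable sequences.

Conditions (a) and (b) are those of the Steinberg–Verdú formula for $r(D|\mathbf X)$ [12]. Condition (c) charges the price $f(0)$ for all output mass outside $A_n(R)$.

**Theorem 5.1.** Let $c_f=0$ and $0\le\Delta<f(0)$. For every general source and every bounded distortion,
$$R_f(D,\Delta)=\inf\{R\ge0:\text{some }\mathbf Y\text{ satisfies (a)–(d)}\}.$$
If each $g_n$ satisfies the triangle inequality, condition (d) may be omitted.

*Proof.* (Direct Part) Let $\mathbf Y$ satisfy (a)–(c), and fix $\gamma>0$. Write $A=A_n(R)$, $N=\lfloor e^{nR}\rfloor$, $Q=P_{Y^n}$ and $W=P_{Y^n|X^n}$.

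*Step 1: a codebook for the outputs outside $A$.* Call $(x,y)$ good if $W(y|x)\le e^{n(R+\gamma)}Q(y)$. Let
$$u(x,y)=W\big(\{y':(x,y')\text{ is good},\ g_n(x,y')\le g_n(x,y)\}\,\big|\,x\big).$$
For each $x$, the good $y$ with $u(x,y)\le1/n$ have conditional probability at most $1/n$. Indeed, any finite set of them has probability at most $u(x,y)$ for its member $y$ of largest distortion.

Draw $\lceil e^{n(R+2\gamma)}\rceil$ codewords independently from $Q$, and let $c(x)$ be a codeword of least distortion from $x$. Each codeword has distortion at most $g_n(x,y)$ with probability at least $e^{-n(R+\gamma)}u(x,y)$. Therefore
$$\Pr\{g_n(X^n,c(X^n))>g_n(X^n,Y^n)\}\le\Pr\{(X^n,Y^n)\text{ is not good}\}+\tfrac1n+e^{-e^{n\gamma}/n}.$$
The right side tends to zero by (a). Fix codebooks for which this bound holds.

Let $Z=Y^n$ if $Y^n\in A$, and let $Z=*$ otherwise. Set $g_n(x,*)=g_n(x,c(x))$. Then
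$$\mathbb E\,g_n(X^n,Z)\le\mathbb E\,g_n(X^n,Y^n)+o(n).$$

*Step 2: rounding under the triangle inequality.* Reading $*$ as $c(X^n)$ turns $Z$ into a reproduction with $O(e^{n(R+2\gamma)})$ values. By (4), its divergence is at most
$$D_f(P\|Q|_A)+f(0)Q(A^c)=D_f(P|_A\|Q).$$
Lemma 3.4 now shows that $(R+2\gamma,D,\Delta)$ is achievable.

*Step 3: rounding under (d).* Let $U$ be the complement of the $nN$ most probable sequences. Apply Lemma 3.3 to the channel from $X^n$ to $Z$ on $U$, with $B=A\cup\{*\}$. By (d), the new channel is deterministic outside a set $E\subset U$ with $|E|\le N$. Each point of $U$ has probability at most $1/(nN)$, so $P(E)\le1/n$.

Let $\phi_n$ fix $E$ and follow the new channel elsewhere, reading $*$ as $c(x)$. Its size is $O(e^{n(R+2\gamma)})$, and its distortion is at most $\mathbb E\,g_n(X^n,Z)$. Its output distribution is
$$Q'=(Q|_A-J)+Q_0+P|_E,$$
where $0\le J\le Q|_A$, $\|J\|\le1/n$ and $\|Q_0\|\le Q(A^c)$. The sets $A$ and $E$ are disjoint and $\ell(p,p)=0$. Thus (4) gives
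$$D_f(P\|Q')\le D_f(P\|Q|_A-J)+f(0)Q(A^c).$$
The function $q\mapsto\ell(p,q)$ is convex and vanishes at zero, so it is superadditive. Together with (3), this yields
$$D_f(P\|Q|_A)\ge D_f(P\|Q|_A-J)+D_f(P\|J)\ge D_f(P\|Q|_A-J)+f^*(\|J\|).$$
Since $f^*(\|J\|)\to0$, we obtain $D_f(P\|Q')\le D_f(P|_A\|Q)+o(1)$. So $(R+2\gamma,D,\Delta)$ is again achievable.

(Converse Part) Let $\phi_n$ achieve $(R,D,\Delta)$, with range $S$ and output distribution $Q$. Fix $\gamma>0$ and put $A=A_n(R+\gamma)$, $a_n=P(S\setminus A)$ and $b_n=Q(A^c)$. Then $a_n\le|S|/\lfloor e^{n(R+\gamma)}\rfloor\to0$, and by (3),
$$D_f(P\|Q)\ge D_f(P\|Q|_A)+\ell(a_n,b_n).\tag{8}$$

Suppose that $f(0)<\infty$. Then $\ell$ is uniformly continuous on $[0,1]^2$, so the right side of (8) equals $D_f(P|_A\|Q)+o(1)$. Thus $Y^n=\phi_n(X^n)$ satisfies (a)–(d) at rate $R+\gamma$.

Suppose that $f(0)=\infty$. By (5), $D_f(P\|Q|_A)\ge\sigma$. Hence $\ell(a_n,b_n)$ is bounded above for large $n$, which forces $b_n\to0$. For large $n$ we also have $|A|\ge|S|$, so there is an injection from $S\setminus A$ into $A\setminus S$. Relabel the outputs of $\phi_n$ by this injection, and call the result $Y^n$.

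Each relabeled output moves to an unused sequence that is at least as probable, so the divergence does not increase. The distortion increases by at most $nGb_n$. Since $Y^n$ is a function of $X^n$ with at most $|S|$ values, all in $A$, it satisfies (a)–(d) at rate $R+\gamma$.

Letting $\gamma\downarrow0$ in both parts proves the theorem. ∎

**Remark 5.1.** For $g_n\equiv0$, we may take $Y^n$ independent of $X^n$ with distribution $P(\cdot|A_n(R))$. By (3) this minimizes the divergence in (c), which becomes $f(P(A_n(R)))$. Theorem 5.1 then reduces to Theorem 4.3.

**Remark 5.2.** Condition (d) cannot be omitted in general. Let $X^n$ equal $a^n$ with probability $1/2$, equal $b^n$ with probability $1/4$, and otherwise be uniform on $\{0,1\}^n$. Let $g_n$ vanish on the diagonal, at $(a^n,b^n)$, and at $(x,a^n)$ for $x\in\{0,1\}^n$, and let it equal $n$ elsewhere. Take $f(t)=-\log t$, $\Delta=\log\frac43$ and $D=0$.

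Send $\{0,1\}^n$ to $a^n$, move $a^n$ to $b^n$ with probability $1/6$, and change nothing else. This satisfies (a)–(c) for every $R>0$. Now take generators of rate below $\log2$ with vanishing normalized distortion. The pair $(Q(a^n),Q(b^n))$ can accumulate only at $(\frac34,\frac14)$ or $(\frac14,\frac34)$. The divergence is then asymptotically at least $\frac34\log\frac32>\Delta$. Hence $R_f(0,\Delta)\ge\log2$.

## VI. Alternative Expression of the RDP Function Using Ergodic Decomposition

Let $\mathcal X$ be finite and let $g_n(x,y)$ be the sum of a per-letter distortion $\rho\ge0$ over the $n$ coordinates. Assume that $\rho(a,a)=0$ and that $\rho$ satisfies the triangle inequality. Let $\mathbf X$ be stationary, with ergodic decomposition $\int\mu\,w(d\mu)$.

For an ergodic source $\mu$, let $H(\mu)$ be its entropy rate and $\delta_\mu(R)$ its distortion rate function. Let $\bar\rho(\mu,\nu)$ be the minimum of $\mathbb E\rho(X_1,Y_1)$ over stationary couplings of $\mu$ and $\nu$ [17]. Let $w_R$ be the restriction of $w$ to $\{H\le R\}$.

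A *plan* consists of a measure $\pi$ on pairs of ergodic sources and a measure $\pi_0$ on ergodic sources with the following properties:

- The first marginal of $\pi$ and the measure $\pi_0$ add up to $w$.
- The second marginal of $\pi$ has a density $h$ with respect to $w_R$.
- $\int f^*(h)\,dw_R+f(0)\|\pi_0\|\le\Delta$.

Thus $\pi$ describes the mass reproduced as a component of entropy at most $R$, and $\pi_0$ describes the mass given to an ordinary lossy code. Define, with $\inf\emptyset=\infty$,
$$\mathsf D_f(R,\Delta)=\inf_{\text{plans}}\left\{\int\bar\rho\,d\pi+\int\delta_\mu(R)\,\pi_0(d\mu)\right\}.$$
The second integral, with $\pi_0=w$, is the Gray–Davisson distortion in the absence of a perception constraint [13].

**Theorem 6.1.** In this stationary setting, let $c_f=0$, $0\le\Delta<f(0)$ and $R>0$. Then $(R,D,\Delta)$ is achievable if and only if $\mathsf D_f(R,\Delta)\le D$.

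The proof is in Appendix B. For a mixture of i.i.d. sources, $H$, $\delta_\mu$ and $\bar\rho$ are single-letter quantities. For a finite mixture, $\mathsf D_f$ is a finite-dimensional convex program.

We can now decide when Matsumoto's formula extends to an $f$-divergence.

**Theorem 6.2.** Let $c_f=0$ and $0\le\Delta<f(0)$. Equality holds in (7) for all general sources, all bounded distortions and all $D\ge0$ if and only if $\beta=1$ or $f$ is affine on $(0,1]$. In every other case it fails for a mixture of two binary i.i.d. sources under Hamming distortion.

*Proof.* Let $R$ exceed the right side of (7), so that $\liminf P(T_n(R))\ge\beta$. If $\beta=1$, the generators in the proof of Theorem 4.3 fix a set of probability tending to one. Their normalized distortion therefore vanishes.

If $f$ is affine on $(0,1]$, then $f(t)\le f(0)(1-t)^+$ for all $t$, so $D_f(X^n\|\phi(X^n))\le f(0)\Pr\{\phi(X^n)\ne X^n\}$. Following [8], take a lossy code of rate $R$ and distortion $D$, and modify it to fix $T_n(R)$. The distortion does not increase, and the divergence is asymptotically at most $f(0)(1-\beta)=\Delta$.

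Now let $\beta<1$, and suppose that $f$ is not affine on $(0,1]$. Let the source be identically zero with probability $\beta$ and a fair coin otherwise. For $0<R<\log2$, a plan with $\|\pi_0\|=s$ must satisfy
$$\psi(s):=\ell(\beta,1-s)+sf(0)\le\Delta.$$
It moves mass at least $1-\beta-s$ from the fair coin to the zero source, at cost $1/2$ per unit.

By (3), $\psi$ is nondecreasing. Since $f$ is convex and not affine on $(0,1]$, we have $\psi(1-\beta)=(1-\beta)f(0)>f(\beta)=\Delta$. So $\psi(s_0)>\Delta$ for some $0<s_0<1-\beta$. This follows from continuity if $f(0)<\infty$ and is immediate otherwise. Theorem 6.1 then gives
$$R_f(D,\Delta)=\log2\qquad\text{for }0<D<(1-\beta-s_0)/2.$$

On the other hand, $K_f(\Delta|\mathbf X)=0$. Adding the zero word to a good code for the fair coin shows that
$$r(D|\mathbf X)\le\log2-h_{\rm b}\big(D/(1-\beta)\big)<\log2,$$
where $h_{\rm b}$ is the binary entropy. ∎

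If $f$ is strictly convex and $\beta<1$, then $s_0$ may be arbitrarily small. The gap in (7) then comes arbitrarily close to $\log2$, the largest possible for a binary source. This applies to the Hellinger distance and the reverse Kullback–Leibler divergence.

## VII. Concluding Remarks

For every $f$-divergence, SRNG is either degenerate or costs less than one bit more than fixed-length source coding with error probability $1-\beta$. Under a distortion constraint the number $\beta$ no longer determines the answer, and the shape of $f$ enters through Theorems 5.1 and 6.1.

Three questions are not settled here. Theorem 4.2 concerns the worst divergence, and the best constant for an individual $f$ may be smaller. Theorem 5.1 does not cover unbounded distortion. Finally, like other information-spectrum formulas, Theorem 5.1 optimizes over sequences of channels, and our more explicit formula for stationary sources requires the triangle inequality.

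## Appendix A. Proof of Theorem 4.2

Put $\theta=1/\beta$. The constraint $D_f(P\|Q)=0$ means that $Q\le\theta P$. By Theorem 4.1, only the lower bound on $M_f$ is needed.

*The source.* Choose an integer $L>\theta$ with $L/(L-1)\le\theta$. Put $v_i=L^{m-i}$ for $1\le i\le m$, $v=\sum_iv_i$ and $\eta=1/((1+\theta)v)$. Then
$$\sum_{j\ge i}v_j<\theta v_i,\qquad v_j>\theta v_i\quad(j<i).\tag{A.1}$$
Choose an integer $a\ge2m+\theta+3$ such that $c:=\lceil\theta a\rceil\le\theta a+\eta$. For rational $\theta$, take a multiple of its denominator. For irrational $\theta$, use the density of its multiples modulo one. Put $b=a-\eta$.

The source has $m$ *heavy* points of weights $v_ib$ and $v(c-a)-1$ *light* points of weight one. Probabilities are weights divided by the total weight $Z=vc-1-v\eta$. Our choices give
$$Z\le vc-1\le\theta vb\le vc\le Z+2 .$$
Thus the heavy points have probability at least $\beta$. A set of at most $2m$ points that misses a heavy point has weight at most $vb-b+2m<vb-2<\beta Z$. Hence $M^*(\beta|X)=m$. Moreover, by Lemma 3.2, the range of an admissible generator of size at most $2m$ contains every heavy point.

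*Counting the light codewords.* Fix such a generator. Give heavy point $i$ the integer *rounded weight* $v_ia$, and give each light point rounded weight one. The rounded weights sum to $vc-1$.

The preimage of heavy point $i$ has true weight at most $\theta v_ib$. By (A.1) it contains no heavy point $j<i$, and its rounded weight is at most
$$\theta v_ib+\eta\sum_{j\ge i}v_j<\theta v_ia\le v_ic.$$
Being an integer, this rounded weight is at most $v_ic-1$. The preimages of the heavy points thus carry at most $vc-m$, leaving at least $m-1$ for the preimages of light points.

The preimage of a light point has true weight at most $\theta<b$, so it consists of at most $\lfloor\theta\rfloor$ light points. The range therefore contains at least $\lceil(m-1)/\lfloor\theta\rfloor\rceil$ light points. ∎

## Appendix B. Proof of Theorem 6.1

Realize the source by drawing $\Theta\sim w$ and then drawing the process from $\Theta$. Write $\mu^n$ for the $n$-letter marginal of $\mu$, and $g_n(x,C)=\min_{y\in C}g_n(x,y)$. We use four known facts.

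- **(E1) Entropy theorem [18].** $-\frac1n\log P(X^n)\to H(\Theta)$ almost surely.
- **(E2) Universal lossy codes [19].** For $R,\gamma>0$ there are sets $C_n$ with $|C_n|\le e^{n(R+\gamma)}$ such that $\limsup\frac1n\mathbb E_\mu g_n(X^n,C_n)\le\delta_\mu(R)$ for every ergodic $\mu$.
- **(E3) Strong converse [20].** If $R>0$ and $\limsup\frac1n\log|C_n|\le R$, then $\mu^n\{x:\frac1ng_n(x,C_n)<\delta_\mu(R)-\eta\}\to0$ for every ergodic $\mu$ and every $\eta>0$.
- **(E4) Lower semicontinuity [21, Sect. 2].** For finite measures $v,q$ on a compact metric space, with Lebesgue decomposition $q=hv+q_s$, put $D_f(v\|q)=\int f^*(h)\,dv+f(0)\|q_s\|$. This functional is jointly lower semicontinuous under weak convergence.

Fact (E4) is usually stated for nonnegative integrands. Adding an affine function to $f^*$ reduces our case to that one. The functional is the integral of $\ell$ applied to the densities of $v$ and $q$, so it is nonincreasing in $v$.

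**(Direct Part)** Fix a plan and $\gamma>0$. Put $T=T_n(R+\gamma)$, and set $h=0$ on $\{H>R\}$.

The optimal transport cost on $\mathcal X^n$ is convex in the pair of marginals. Hence $\int\mu^n\,d\pi$ and $\int\nu^n\,d\pi$ have a coupling of cost at most $n\int\bar\rho\,d\pi$. Delete the part of this coupling whose output lies outside $T$. Then add the measure $\int\mu^n\,d\pi_0$, with each sequence coupled to a nearest word of the set $C_n$ in (E2).

The resulting measure on pairs has first marginal at most $P$. Its normalized cost is asymptotically at most that of the plan. Its total mass is $1-\epsilon_n$, where
$$\epsilon_n=\int\nu^n(T^c)\,h(\nu)\,w(d\nu)\to0$$
by (E1). Its second marginal is $Q=Q_1+Q_0$, where $\|Q_0\|=\|\pi_0\|$ and $Q_1(y)=1_T(y)\int h(\nu)\nu^n(y)\,w(d\nu)$.

Since $P(y)=\int\nu^n(y)\,w(d\nu)$, Jensen's inequality gives
$$D_f(P\|Q_1)=\sum_{y\in T}P(y)f^*\!\left(\frac{Q_1(y)}{P(y)}\right)\le\int\nu^n(T)f^*(h(\nu))\,w_R(d\nu).$$
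The function $f^*(h)$ is integrable by (5) and the definition of a plan. By (E1) and dominated convergence, the right side tends to $\int f^*(h)\,dw_R$. With (4), we get $\limsup D_f(P\|Q)\le\Delta$.

It remains to restore the missing mass. Let $S$ be the support of $Q$. By (3), $\ell(P(S),1-\epsilon_n)\le D_f(P\|Q)$, so $P(S)\ge\beta/2$ for large $n$. The set $S'=\{y\in S:Q(y)\le4P(y)/\beta\}$ then has $P(S')\ge\beta/4$. Put
$$Q'=Q+\epsilon_nP(\cdot|S').$$
On $S'$ the ratio $Q'/P$ is at most $8/\beta$. By convexity, $D_f(P\|Q')\le D_f(P\|Q)+\lambda\epsilon_n$, where $\lambda$ is the right derivative of $f^*$ at $8/\beta$.

Couple the unused source mass with $Q'-Q$ arbitrarily, at cost at most $nG\epsilon_n$. This gives a reproduction with values in $T\cup C_n$, to which Lemma 3.4 applies. So rate $R+\gamma$ is achievable with the distortion of the plan and divergence $\Delta$. A diagonal argument over $\gamma\downarrow0$ and nearly optimal plans completes the direct part.

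**(Converse Part)** Let $\phi_n$ achieve $(R,D,\Delta)$, with ranges $S_n$, and put $Y^n=\phi_n(X^n)$. For a word $x$, let $L_n(x)$ be the stationary law of its periodic extension with a uniformly random shift. By the ergodic theorem, $L_n(X^n)\to\Theta$ almost surely.

Put $\Lambda_n=L_n(X^n,Y^n)$. For a stationary law $\Lambda$ on pairs, write $\rho(\Lambda)=\mathbb E_\Lambda\rho(X_1,Y_1)$. Then $\rho(\Lambda_n)=\frac1ng_n(X^n,Y^n)$.

The spaces of stationary laws are compact and metrizable. Along a subsequence, $(\Theta,\Lambda_n)$ therefore converges in distribution to a pair $(\Theta,\Lambda)$. Almost surely, $\Lambda$ is a stationary coupling of $\Theta$ and a random stationary law $\nu$. Hence
$$\mathbb E\rho(\Lambda)\le D,\qquad\rho(\Lambda)\ge\bar\rho(\Theta,\nu).\tag{B.1}$$

By (E3) and bounded convergence, $\mathbb E(\delta_\Theta(R)-\rho(\Lambda_n))^+\to0$. The law of $\Theta$ is $w$ for every $n$, and the bounded Borel function $\mu\mapsto\delta_\mu(R)$ can be approximated in $L^1(w)$ by continuous functions. We may thus pass to the limit and obtain
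$$\rho(\Lambda)\ge\delta_\Theta(R)\quad\text{almost surely}.\tag{B.2}$$

Let $q_n$ and $q$ be the laws of $L_n(Y^n)$ and $\nu$, and let $v_n$ be the image of $P|_{S_n}$ under $L_n$. By (3), $D_f(v_n\|q_n)\le D_f(X^n\|Y^n)$. Along a further subsequence, $v_n$ converges weakly to some $v$. Then (E4) gives $D_f(v\|q)\le\Delta$.

We claim that $v\le w_R$. For every $\gamma>0$ we have $P(S_n\setminus T_n(R+\gamma))\to0$. By (E1),
$$\limsup_{n\to\infty}\Pr\{X^n\in S_n,\ H(\Theta)>R\}\le w\{R<H\le R+\gamma\},$$
and the right side vanishes as $\gamma\downarrow0$. For every continuous $\xi\ge0$ it follows that
$$\int\xi\,dv=\lim\mathbb E\big[\xi(L_n(X^n))1_{S_n}(X^n)\big]\le\int\xi\,dw_R .$$
This proves the claim, and hence $D_f(w_R\|q)\le\Delta$.

Write $q=hw_R+q_s$, with $q_s$ concentrated on a $w_R$-null Borel set $\mathcal N$. Let $\pi$ be the law of $(\Theta,\nu)$ restricted to the event $\nu\notin\mathcal N$. Let $\pi_0$ be the law of $\Theta$ restricted to the event $\nu\in\mathcal N$. The second marginal of $\pi$ is $hw_R$, and $\|\pi_0\|=\|q_s\|$, so $(\pi,\pi_0)$ is a plan. By (B.1) and (B.2), its cost is at most $\mathbb E\rho(\Lambda)\le D$. ∎
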